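\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,mdframed}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lnorm}[1]{\lVert#1\rVert_\lambda}
\newcommand{\tO}{\tilde O}
\newcommand{\hS}{\widehat S}

\title{Relational Coresets for $k$-means Clustering in $\tO(ndk)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper reduces $k$-means on an acyclic join to a small weighted instance, losing a factor of $1+\eps$, in about the time that $k$-means++ takes on a single table. Suppose the tables have at most $n$ rows each and $d$ features in all. After the tables are indexed, we compute an $\eps$-coreset of $\tO(k/\eps^6)$ rows in time $\tO(ndk+dk/\eps^6)$. The hidden factors are polylogarithmic in $kd/\eps$, whatever the number of tables and the size of the join. The algorithm of Moseley, Pruhs, Samadian and Wang loses a factor of several hundred and takes polynomial time of high degree. Later algorithms lose only $1+\eps$ but are exponential in $d$.

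We also determine how far acyclicity can be relaxed. A class of connected queries, possibly with projections, has a polynomial time $O(1)$-approximation for $k$-means if and only if its answers can be counted approximately. In that case it also has $\eps$-coresets computable in fully polynomial time.
\end{abstract}

\section{Introduction}

Data to be clustered is often spread over the tables $T_1,\dots,T_m$ of a \textbf{relational database}, each recording some of $d$ numerical features. The data points are the rows of the \textbf{design matrix} $J=T_1\Join\dots\Join T_m$, that is, the points of $\R^d$ whose restriction to the columns of $T_i$ is a row of $T_i$ for every $i$. With at most $n$ rows per table, $N=|J|$ can be as large as $n^m$, so an efficient algorithm cannot list $J$.

A database is \textbf{acyclic} if its tables can be arranged in a tree, called a join tree, so that the tables containing any given feature are connected. Following Moseley, Pruhs, Samadian and Wang~\cite{MPSW}, a \textbf{relational algorithm} is one that takes polynomial time on acyclic databases. Both $m$ and $d$ are part of the input. They showed that $k$-means has a relational $O(1)$-approximation algorithm, which raises two questions.

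\begin{mdframed}
\noindent\textbf{The Price of Relational Input:}
\begin{enumerate}
\item[A.] Can the approximation ratios known for explicit data be reached in about $O(ndk)$ time, the cost of $k$-means++ on only $n$ points, plus the time to solve one small instance?
\item[B.] For which inputs, other than acyclic joins, is an efficient approximation possible?
\end{enumerate}
\end{mdframed}

\medskip\noindent\textbf{Relational Algorithms for $k$-means:}
For a nonempty set $C\subset\R^d$ of centers, let $\cost(C)=\sum_{x\in J}\dist(x,C)^2$, and let $\opt$ be the least cost of at most $k$ centers. An \textbf{$\eps$-coreset} is a positively weighted point set whose weighted cost is $(1\pm\eps)\cost(C)$ for every $C$ with $|C|\le k$.

The known algorithms build a small weighted set and pass it to an ordinary $\gamma$-approximation algorithm. In \cite{MPSW} the resulting ratio is about $320+644\gamma$. The time is that of $O(k^4dm\log^4N+k^2m^{11}\log^8n)$ aggregate queries, each of which scans the database. Esmailpour and Sintos obtained the ratio $(1+\eps)\gamma$ \cite{ES24} and then reduced the time to $kn\log^{O(1)}n$ \cite{ES26}. They treat $m$ and $d$ as constants, and their time and coreset size are exponential in $d$. To our knowledge, \cite{MPSW} is still the best published result that is polynomial in $m$ and $d$.

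\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Ratio & Time to build the weighted set, for constant $\eps$\\
\midrule
\cite{MPSW} & about $320+644\gamma$ & $O(k^4dm\log^4N+k^2m^{11}\log^8n)$ aggregate queries\\
\cite{ES24} & $(1+\eps)\gamma$ & $(k^2n+k^4)\log^{O(1)}n$ for fixed $m,d$; exponential in $d$\\
\cite{ES26} & $(1+\eps)\gamma$ & $kn\log^{O(1)}n$ for fixed $m,d$; exponential in $d$\\
Theorem~\ref{thm:main} & $(1+\eps)\gamma$ & $\tO(ndk)$ or $O(ndk)+d\cdot\poly(k)$, after indexing\\
\bottomrule
\end{tabular}
\caption{Results for acyclic joins. Ratios are for centers that may lie anywhere in $\R^d$.}
\end{table}

\medskip\noindent\textbf{Overview of Results:}
Let $A\le md$ be the sum of the numbers of columns of the tables, so the input has $nA$ entries when each table has $n$ rows. The tables are \textbf{indexed} once, independently of $k$ and $\eps$. This takes time $O(nA\log 2n)$ by sorting, or expected time $O(nA)$ by hashing. Arithmetic operations and random draws have unit cost; Appendix~\ref{app} explains why long integers are not needed for the counts. The notation $\tO$ hides only factors polylogarithmic in $kd/\eps$. Our main theorem answers Question~A.

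\begin{theorem}\label{thm:main}
Given an indexed acyclic database, $k\ge1$ and $\eps,\delta\in(0,1/2]$, a randomized algorithm computes a weighted subset of $J$ that is an $\eps$-coreset with probability at least $1-\delta$. It can be made to have either
\begin{enumerate}
\item[A.] size $\tO(k\eps^{-6})\log(1/\delta)$, in time $\tO(ndk+dk\eps^{-6})\log(1/\delta)$, or
\item[B.] size $\poly(k/\eps)\log(1/\delta)$, in time $O\big(ndk+d\cdot\poly(k/\eps)\big)\log(1/\delta)$.
\end{enumerate}
\end{theorem}

Running a $\gamma$-approximation for weighted $k$-means on an $(\eps/3)$-coreset gives a $(1+\eps)\gamma$-approximation for $J$. A single table is an acyclic database, so one cannot hope to beat the ratio for explicit data. Trying every partition of the coreset in part B, using its Gram matrix, gives a $(1+\eps)$-approximation with constant probability in time $O(ndk+d\cdot\poly(k/\eps))+2^{\poly(k/\eps)}$. For fixed $k$ and $\eps$ this is $O(nd)$. The failure probability $N^{-O(1)}$ used in \cite{MPSW} costs one factor of $\log N$.

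The second theorem answers Question~B. A \textbf{query} specifies the columns of $m$ separate tables and a nonempty set of $d$ output columns. Here $J$ is the set of \emph{distinct} projections of the join onto the output columns. The query is \textbf{connected} if its tables cannot be split into two nonempty groups with no common column.

\begin{theorem}\label{thm:equiv}
Fix a class of connected queries. The input is a query from the class and tables with rational entries. Algorithms are randomized, succeed with probability at least $2/3$, and are charged for bit operations. The following are equivalent.
\begin{enumerate}
\item[(i)] $|J|$ can be approximated within $1\pm\eps$ in time polynomial in the input length and $1/\eps$.
\item[(ii)] An $\eps$-coreset can be computed in time polynomial in the input length, $k$ and $1/\eps$.
\item[(iii)] $k$-means has an $O(1)$-approximation in time polynomial in the input length and $k$.
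\item[(iv)] $3$-means has a $\poly(n,A)$-approximation in polynomial time.
\end{enumerate}
Connectivity is needed only for (iv)$\Rightarrow$(i).
\end{theorem}

Arenas, Croquevielle, Jayaram and Riveros \cite{ACJR} proved (i) for every class of bounded hypertree width, with arbitrary projections. All these classes therefore have coresets in fully polynomial time. Exact counting, on which the algorithm of \cite{MPSW} relies, is $\#P$-hard already for acyclic queries with projections \cite{PS}.

\medskip\noindent\textbf{Overview of Techniques:}
The number of rows closest to a given center is NP-hard to approximate \cite{MPSW}. We follow \cite{MPSW} in replacing Voronoi regions by regions made from axis-parallel boxes. Each region costs one scan of the tables. The difficulty is to use only $O(k)$ or $\tO(k)$ regions over the whole execution, without losing a power of $d$ in accuracy. In particular we cannot afford $\log N$ scales or rounds, since $\log N$ may be $m\log n$.

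\medskip\noindent\textbf{A Relational $k$-means++ Implementation:}
We rescale each feature at random and build the regions in the maximum norm. Boxes remain boxes, and the expected loss no longer depends on $d$. We maintain the regions online: a new center splits one region into three and leaves the others alone. Rejection sampling then simulates $k$-means++ exactly with at most $3k$ scans, compared with $O(k^4dm)$ in \cite{MPSW}.

\medskip\noindent\textbf{Handling Large $k$:}
Rejection sampling contributes the term $d\cdot\poly(k)$. To avoid it, we show that accepting every proposal still gives a $\poly(kd)$-approximation after $k$ steps. From there, $O(\log kd)$ rounds of oversampling reach a polylogarithmic factor.

\medskip\noindent\textbf{Weighting the Samples:}
Moving all the weight onto the sampled centers loses a constant factor. We instead use the regions, whose sizes and costs are known exactly, to define an importance sampling distribution on $J$.

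\medskip\noindent\textbf{Paper Organization:}
Section~\ref{sec:warm} treats two centers and proves the hardness direction of Theorem~\ref{thm:equiv}. Section~\ref{sec:back} covers related work and building blocks. Sections~\ref{sec:kpp} and~\ref{sec:large} construct the regions for parts B and A of Theorem~\ref{thm:main}. Section~\ref{sec:weight} gives the weighting algorithm and Section~\ref{sec:analysis} analyzes it. Appendix~\ref{app} has the remaining proofs.

\section{Warm-up: Efficiently Implementing 3-means++}\label{sec:warm}

The $k$-means++ algorithm \cite{AV} draws its first center uniformly from $J$. It draws each later center with probability $L(x)/Y$, where $L(x)$ is the squared distance from $x$ to the closest center so far and $Y=\sum_{x\in J}L(x)$. We show how to draw the third center with a number of trials that is independent of $d$.

\medskip\noindent\textbf{Rescaling the Features:}
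Write $\norm{v}$ for the Euclidean norm. For positive $\lambda_1,\dots,\lambda_d$, let $\lnorm{v}=\max_j\lambda_j|v_j|$. A \textbf{random scaling} sets $\lambda_j=E_j^{-1/2}$, where the $E_j$ are independent exponential variables of mean $1$. Part A of the next lemma is the max-stability property used in \cite{And,ANNRW}.

\begin{lemma}\label{lem:scale}
For a random scaling and fixed vectors $u\ne0$ and $v$:
\begin{enumerate}
\item[A.] $\norm{u}^2/\lnorm{u}^2$ is exponential with mean $1$.
\item[B.] $\Pr[\lnorm{v}\ge\lnorm{u}]\le\norm{v}^2/\norm{u}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nonnegative $w_j$, not all zero, $\min_jE_j/w_j$ is exponential with rate $\sum_iw_i$, and index $j$ attains it with probability $w_j/\sum_iw_i$. Taking $w_j=u_j^2$ gives A. For B take $w_j=\max(u_j^2,v_j^2)$. If $\lnorm{v}\ge\lnorm{u}$, the minimum is attained at an index with $w_j=v_j^2$. This has probability at most $\sum_jv_j^2/\sum_jw_j\le\norm{v}^2/\norm{u}^2$.
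\end{proof}

\noindent\textbf{Drawing the Third Center:}
Take a coordinate that attains $\lnorm{c_1-c_2}$ and cut space midway between $c_1$ and $c_2$ in that coordinate. Let $R(x)$ be the squared distance from $x$ to the center on its side. If the center $c$ closest to $x$ is on the other side, then $2\lnorm{x-c}\ge\lnorm{c_1-c_2}$. This has probability at most $4L(x)/\norm{c_1-c_2}^2$, and in that case $R(x)\le2L(x)+2\norm{c_1-c_2}^2$. Hence $\E R(x)\le10L(x)$.

Both sides are boxes, so two scans prepare us to propose rows with probability proportional to $R$ (Lemma~\ref{lem:query}). Accepting a proposal with probability $L(x)/R(x)$ gives the $k$-means++ distribution, after at most $10$ trials in expectation.

\subsection{Hardness of Clustering Without Approximate Counting}

Here we prove (iv)$\Rightarrow$(i) of Theorem~\ref{thm:equiv}. We first estimate $N$ within a polynomial factor. Let $\alpha\ge1$ be a polynomial bound on the ratio of the $3$-means algorithm for tables with at most $2n+2$ rows. Let $D_0$ be the largest power of two that is at most $1/(6\alpha)$, and let $\tau=D_0/(2n^m)$. Rename the values in the database injectively to equally spaced numbers in $[0,\tau]$. This does not change $N$.

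Let $D$ run through $D_0,2D_0,4D_0,\dots$, up to the first value with $D^2>8\alpha n^m$. For each $D$, add three things to every table: a copy of the table with $1$ added to all entries, a row with all entries $-D-1$, and a row with all entries $-2D-1$. The four parts use disjoint values and the query is connected. So the new answer set is $J\cup(J+\one)\cup\{z_1,z_2\}$, where $\one$ is the all-ones vector, $z_1=-(D+1)\one$ and $z_2=-(2D+1)\one$.

Measure distances in units of $\sqrt d$. The centers $\{\one,z_1,z_2\}$ cost at most $2N$. The centers $\{0,\one,z_1\}$ cost at most $2N\tau^2+D^2\le2D^2$. Run the algorithm, and answer \emph{yes} if each of $z_1,z_2$ is at distance less than $D/2$ from a returned center. Suppose the run is successful.
\begin{itemize}
\item If the answer is yes, two different centers serve $z_1$ and $z_2$, and both are at distance at least $1$ from $J\cup(J+\one)$. The third is at distance at least $1/4$ from all of $J$ or from all of $J+\one$. The cost is at least $N/16$, so $N\le32\alpha D^2$.
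\item If the answer is no, the cost is at least $D^2/4$, so $D^2\le8\alpha N$.
\end{itemize}
Repeat each test and take the majority answer. Except with exponentially small probability, that answer was given by some successful run, so its implication holds. A yes at $D_0$ means $N=0$. Otherwise, as the last test says yes, there is a first $D$ with a yes, and $D^2/(32\alpha)\le N\le32\alpha D^2$.

We now use the theorem of Sinclair and Jerrum \cite{SJ} in its tree form. Suppose a rooted tree has polynomial depth and degree, with all leaves at the same depth. Suppose also that, in randomized polynomial time, one can list the children of any node and estimate the number of leaves below it within a polynomial factor. Then the number of leaves has a fully polynomial randomized approximation scheme.

Take the tree of prefixes of the rows of $J$. The leaves below a prefix are the answers to the same query after deleting the table rows that disagree with the prefix, so the estimate above applies. The children are found by testing the at most $n$ values of the next column for a nonzero count. This proves (i).\qed

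\section{Related Work and Background}\label{sec:back}

\noindent\textbf{Related Work on $k$-means:}
Local search gives a constant approximation, also for weighted points \cite{KMN}. For explicit point sets, a ratio of $3+\ln2+\eps$ was obtained recently \cite{Spectral}. The expected cost of $k$-means++ is at most $8(\ln k+2)\opt$ \cite{AV}, and rejection sampling has been used to speed it up on explicit data \cite{CLNSS}. Our analysis of oversampling follows \cite{ADK,BMVKV}. Our weighting step is a form of sensitivity sampling \cite{LS,FL}, with terminal embeddings removing the dimension as in \cite{HV}.

\medskip\noindent\textbf{Related Work on Partitions:}
Boxes with one hole are the cells of the BBD tree \cite{AMNSW}, which \cite{ES26} adapted to joins of constant dimension. Random radii are the usual way to keep points away from boundaries \cite{Bartal}. Section~\ref{sec:boxes} duplicates centers near a cut, an idea of Indyk \cite{Indyk} for the maximum norm. Makarychev and Shan \cite{MS} used duplication for explainable $k$-means and proved a better distortion bound than our Lemma~\ref{lem:boxes}. We prove that lemma because we need a near-linear construction time.

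\medskip\noindent\textbf{Relational Algorithms for Clustering:}
Curtin et al.~\cite{Rk} gave the first constant approximation for $k$-means on joins. It uses a grid whose size is exponential in the size of the schema. Chen et al.~\cite{CYHD} gave relational coresets with an additive error that depends on the diameter of $J$. The works closest to ours are \cite{MPSW,ES24,ES26}, discussed above.

\medskip\noindent\textbf{Relational Algorithm Building Blocks:}
From now on $J$ is nonempty; otherwise the empty set is a coreset.

\begin{definition}
A \textbf{box} is a product of $d$ intervals, which may be unbounded and may be open or closed at either end. A \textbf{cell} is a set $B\setminus H$, where $B$ is a box and the \textbf{hole} $H$ is a box or is empty. A \textbf{partition} divides $\R^d$ into cells and gives each cell a point, its \textbf{representative}, which need not lie in the cell. We write $a(x)$ for the representative of the cell containing $x$, and put
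\[R(x)=\norm{x-a(x)}^2,\qquad Z=\sum_{x\in J}R(x).\]
\end{definition}

Our algorithms access $J$ only through the following \textbf{cell query}. It is a SumProd computation in the sense of \cite{FAQ}, and the proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:query}
Given an indexed acyclic database and a cell $G$ with representative $a$, one can compute $N_G=|J\cap G|$ and $Z_G=\sum_{x\in J\cap G}\norm{x-a}^2$ in time $O(nd)$. After that, independent samples from $J\cap G$ take time $O(d)$ each. They may be uniform (if $N_G>0$) or proportional to $\norm{x-a}^2$ (if $Z_G>0$).
\end{lemma}

To draw a row with probability $R(x)/Z$, pick a cell with probability $Z_G/Z$ and sample inside it.

\section{The $k$-means++ Algorithm}\label{sec:kpp}

Section~\ref{sec:cells} maintains a partition as centers arrive. Section~\ref{sec:sampling} uses it for rejection sampling.

\subsection{Cell Construction}\label{sec:cells}

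\noindent\textbf{Algorithm Description:}
Fix a scaling $\lambda$ and a number $\eta$ such that $1/\eta$ is a positive integer. The set $Q(a,r)=\{x:\lnorm{x-a}\le r\}$ is a box. We start with the single cell $\R^d$ and some representative. A cell with representative $a$ will always have either a hole of the form $Q(a,h)$ or no hole, in which case we put $h=0$.

To \textbf{insert} a point $c$ that lies in the cell $B\setminus H$ with representative $a\ne c$, do the following.
\begin{itemize}
\item Let $\Delta=\lnorm{c-a}$ and let $j$ be the first coordinate attaining it. Put $\varphi(x)=\pm\lambda_j(x_j-a_j)$, with the sign that makes $\varphi(c)=\Delta$.
\item Draw $r$ uniformly from $\{(1+i\eta)\Delta/2:i=0,\dots,1/\eta-1\}$. Put $\tau=\max(r,h)$ and $Q=Q(a,2r)$.
\item Replace the cell by
\[G_1=B\setminus Q,\qquad G_2=(B\cap Q\cap\{\varphi\le\tau\})\setminus H,\qquad G_3=B\cap Q\cap\{\varphi>\tau\}.\]
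The representative of $G_1$ and $G_2$ is $a$, and that of $G_3$ is $c$.
\end{itemize}
Since $c\notin H$, we have $h\le\tau<\Delta\le2r$. So $H\subseteq Q\cap\{\varphi\le\tau\}$, the new cells partition the old one, and $c\in G_3$.

\begin{lemma}\label{lem:stable}
If $x\in\R^d$ has representative $a$ at some time and $a'$ later, then $\lnorm{x-a'}\le4\lnorm{x-a}$. In particular, the initial representative and every inserted point remain their own representatives.
\end{lemma}
\begin{proof}
Suppose $a'\ne a$, and consider the insertion at which $x$ loses the representative $a$. Then $x\in G_3$, so $\lnorm{x-a}\ge\varphi(x)>r$. Cells are only ever subdivided, so every later representative of $x$ lies in $G_3$. Since $G_3\subseteq Q(a,2r)$, we get $\lnorm{x-a'}\le4r$.
\end{proof}

Call a point $y$ \textbf{padded} if every insertion so far satisfied
\[\big|\lnorm{y-a}-2r\big|>\eta\Delta\qquad\text{and}\qquad|\varphi(y)-\tau|>\eta\Delta.\]

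\begin{lemma}\label{lem:near}
Let $K=13/\eta$, let $y$ be padded, and let $x\in\R^d$. Either $a(x)=a(y)$, or each of $a(x),a(y)$ is within $\lambda$-distance $K\lnorm{x-y}$ of both $x$ and $y$.
\end{lemma}
\begin{proof}
If $a(x)\ne a(y)$, consider the insertion that separated $x$ from $y$. Before it they had a common representative $a$. They were separated by comparing $\lnorm{\cdot-a}$ with $2r$, or $\varphi$ with $\tau$. Both functions are $1$-Lipschitz in $\lnorm{\cdot}$, so $\lnorm{x-y}>\eta\Delta$. At least one of $x,y$ lies in $Q$, so both are within $2\Delta+\lnorm{x-y}\le(3/\eta)\lnorm{x-y}$ of $a$. By Lemma~\ref{lem:stable}, each is within $(12/\eta)\lnorm{x-y}$ of its current representative. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:pad}
Suppose at most $k$ points are inserted, each possibly depending on the earlier radii. Suppose that every point $a$ has a set $I(a)$ of at most $w$ coordinates, fixed in advance, that contains every coordinate used to split a cell with representative $a$. Then a fixed point $y$ stays padded with probability at least $1-52\eta wk$.
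\end{lemma}
\begin{proof}
At an insertion into a cell with representative $a$, call $\lnorm{y-a}$ and the numbers $\lambda_j|y_j-a_j|$, $j\in I(a)$, \emph{critical}. There are at most $2w$ critical values. They and $\Delta$ are determined before $r$ is drawn. For each critical value, at most $17$ of the $1/\eta$ choices put $r$ within $4\eta\Delta$ of it, and at most $9$ put $2r$ within $4\eta\Delta$ of it. With probability at least $1-52\eta wk$, none of these choices is ever made.

In that case the first padding condition always holds, and the second holds whenever $\tau=r$. If $\tau=h>r$, then $h=2r'$ for an earlier insertion with the same representative $a$, radius $r'$ and distance $\Delta'$. Here $\Delta\le2r<4r'<4\Delta'$, and $|\varphi(y)|$ was critical at that earlier insertion. So $|\varphi(y)-h|\ge\big||\varphi(y)|-2r'\big|>4\eta\Delta'>\eta\Delta$.
\end{proof}

\subsection{Sampling}\label{sec:sampling}

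\noindent\textbf{Rejection Sampling:}
Use a random scaling and $\eta=1/(5200k^3)$. Draw $c_1$ uniformly from $J$ and make it the initial representative. To get the next center, propose $x$ with probability $R(x)/Z$ and accept it with probability $L(x)/R(x)$, repeating until a row is accepted. This is valid because representatives are centers, so $R\ge L$. Insert the accepted row and run a cell query on each of the three new cells. Stop after $k$ centers, or when $Z=0$. By Lemma~\ref{lem:stable}, $Z=0$ exactly when $Y=0$.

\medskip\noindent\textbf{Runtime Analysis of the Sampling:}
The proposals depend on the partition, but the accepted centers do not. This lets us analyze the partition against a fixed sequence of centers.

\begin{theorem}\label{thm:kpp}
This algorithm makes at most $3k$ cell queries, and its centers have exactly the $k$-means++ distribution. With probability at least $0.9$, it takes time $O(ndk+k^9d)$ and ends with fewer than $2k$ cells and $Z\le O(k^8)\opt$.
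\end{theorem}
\begin{proof}
Let $\omega$ consist of $\lambda$ and the random integers that determine the radii, all drawn in advance. Given $\omega$ and the earlier centers, a trial accepts $x$ with probability $L(x)/Z$. So for every $\omega$ the centers have the $k$-means++ distribution, and hence they are independent of $\omega$. Let $Y_i$ and $Z_i$ be the values of $Y$ and $Z$ after $i$ centers. Given $\omega$ and all the centers, the number of trials for $c_{i+1}$ is geometric with mean $Z_i/Y_i$.

Condition on the sequence of centers, and let $\mathcal E$ be the event that all of them stay padded throughout. Given $\lambda$, let $I(a)$ contain, for each center $c$, the first coordinate attaining $\lnorm{c-a}$. Lemma~\ref{lem:pad} with $w=k$ and a union bound give $\Pr[\mathcal E]\ge0.99$.

Consider the time after $i$ centers, a row $x$, and its closest center $c$ at that time. Since $a(c)=c$, Lemma~\ref{lem:near} shows that $\lnorm{a(x)-c}\le K\lnorm{x-c}$ on $\mathcal E$. Summing over the other centers $c'$,
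\[R(x)\,\one[\mathcal E]\le2L(x)+2\sum_{c'\ne c}\norm{c'-c}^2\;\one\big[\lnorm{c'-c}\le K\lnorm{x-c}\big].\]
By Lemma~\ref{lem:scale}B, each summand has expectation at most $K^2L(x)$. Therefore
\[\E\big[Z_i\,\one[\mathcal E]\big]\le(2+2kK^2)Y_i=O(k^7)Y_i.\]
By Markov's inequality, with probability at least $0.97$ there are $O(k^8)$ trials in all and the final partition has $Z\le O(k^7)Y$. A trial takes time $O(kd)$. Finally, by \cite{AV}, the final $Y$ is $O(\log2k)\opt$ with probability at least $0.99$ over the centers.
\end{proof}

\section{The Algorithm for Large $k$}\label{sec:large}

This section finds a partition with $\tO(k)$ cells and $Z\le\tO(1)\opt$ in time $\tO(ndk)$. Fix optimal centers $o_i$ with nonempty clusters $P_i\subseteq J$. For $x\in P_i$ let $e(x)=\norm{x-o_i}$, and let $\opt_i=\sum_{x\in P_i}e(x)^2$.

\subsection{Sampling Without Rejection}

\noindent\textbf{Algorithm Description:}
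Use the construction of Section~\ref{sec:cells} with all $\lambda_j=1$, with $\eta=1/(5200k^2d)$, and with the origin as the initial representative. Repeat $k$ times: draw a row with probability $R(x)/Z$ and insert it. Stop early if $Z=0$. If the values $Z_G$ are kept in a balanced tree of partial sums, this takes time $O(ndk+k\log2k)$.

The inserted rows now depend on the radii, so the analysis pads the optimal centers instead.

\begin{lemma}\label{lem:seed}
With probability at least $0.9$, the final partition has $Z\le O(k^6d^4)\opt$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pad} with $w=d$, all the $o_i$ stay padded with probability at least $0.99$. Consider a time at which they are padded. Put $u_i=\norm{o_i-a(o_i)}$ and $K_1=K\sqrt d$. For $x\in P_i$,
\begin{equation}\label{eq:lip}
\big|\sqrt{R(x)}-u_i\big|\le K_1e(x).
\end{equation}
If $a(x)=a(o_i)$ this is the triangle inequality. Otherwise Lemma~\ref{lem:near} puts both terms in $[0,K_1e(x)]$. It follows that $R(x)\le2u_i^2+2K_1^2e(x)^2$ and that $\sum_i|P_i|u_i^2\le2Z+2K_1^2\opt$.

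Let $M=100k$. Call $x\in P_i$ \emph{central} if $|P_i|e(x)^2\le M\opt_i$. At most $|P_i|/M$ rows of $P_i$ are not central. So the rows that are not central contribute at most
\[\frac2M\sum_i|P_i|u_i^2+2K_1^2\opt\le\frac{4Z}M+3K_1^2\opt\]
to $Z$. Call $P_i$ \emph{hit} once a central row $x\in P_i$ has been inserted. From then on $R(x)=0$, so \eqref{eq:lip} gives $|P_i|u_i^2\le MK_1^2\opt_i$. The hit clusters therefore contribute at most $(2M+2)K_1^2\opt$ to $Z$.

Let $Z^*=3M^2K_1^2\opt$. If $Z>Z^*$, these two contributions add up to at most $5Z/M$, so the next draw hits a new cluster with probability at least $1-5/M$. Take a union bound over the $k$ draws and the padding event. With probability at least $0.94$, either $Z\le Z^*$ at some time, or all clusters end up hit with the $o_i$ padded, which also gives $Z\le Z^*$. By Lemma~\ref{lem:stable}, the final value of $Z$ is at most $16dZ^*=O(k^6d^4)\opt$.
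\end{proof}

\subsection{Box Construction}\label{sec:boxes}

When all the centers are known in advance, the loss can be made polylogarithmic.

\medskip\noindent\textbf{Algorithm Description:}
Let $C$ be a set of $t\ge2$ points and let $b=\lceil\log_2t\rceil$. Draw a fresh random scaling. We build a binary tree in which each node holds a box and a subset of $C$. The root holds $\R^d$ and $C$. A node with one point is a leaf, and that point represents its box.

At any other node, let $\Delta$ be the $\lambda$-diameter of its set, attained in coordinate $j$. Divide the range of $\lambda_jc_j$ over the set into $2b^2$ open intervals of equal length. For an interval, let $s^0$ count the points inside it, and let $s^-,s^+\ge1$ count the remaining points on its two sides. Choose an interval with $s^0\le\min(s^-,s^+)/b$ and cut the box at its midpoint. Each child receives the points on its side and all the points inside the interval. (For $t=1$ the partition is the single box $\R^d$.)

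\begin{lemma}\label{lem:boxes}
The construction is well defined, takes time $O(td\log^32t)$, and produces at most $8t$ boxes. With probability at least $0.97$, it has $Z\le O(\log^52t\cdot\log2d)\,\cost(C)$.
\end{lemma}
\begin{proof}
\emph{A suitable interval exists.} From left to right, $s^-$ is nondecreasing and $s^+$ is nonincreasing. By symmetry, assume $s^-\le s^+$ for the first $b^2$ intervals. If none of them is suitable, $s^-$ grows by a factor of more than $1+1/b$ across each. It then exceeds $(1+1/b)^{b^2}\ge2^b\ge t$, which is impossible.

\emph{Size.} At a node with $s$ points, let $p=\min(s^-,s^+)$. The children have $s_1=p+s^0$ and $s_2=s-p$ points. We have $s_1\le(1+1/b)p$ and $s_1\le2s/3$. Put $\beta=3/b$, so that $(3/2)^\beta\ge1+1/b$. Then
\[s_1^{1+\beta}+s_2^{1+\beta}\le ps^\beta+(s-p)s^\beta=s^{1+\beta}.\]
By induction there are at most $t^{1+\beta}\le8t$ leaves.

\emph{Time.} The sum of $p$ over the subtree of a node is at most $s^{1+\beta}\log_{3/2}s$. This follows by induction from the last display, since $p\le s_1$ and $\log_{3/2}s_1\le\log_{3/2}s-1$. So the sum over all nodes is $O(tb)$. Keep each node's set in $d$ balanced search trees with subtree sizes. Finding the coordinate and the interval takes time $O(db+b^3)$. One child inherits the search trees after $p$ deletions, and the other builds new ones on at most $2p$ points. This takes time $O(pdb)$. The total is $O(tdb^2+tb^3)$.

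\emph{Cost.} Let $c(x)$ be the point of $C$ closest to $x$ in the Euclidean norm. If $a(x)\ne c(x)$, consider the last node on the path of $x$ whose set contains $c(x)$. There $\lnorm{x-c(x)}$ is at least half an interval length, namely $\Delta/(4b^2)$. That node's set also contains $a(x)$. So in all cases
\[\lnorm{a(x)-c(x)}\le4b^2\lnorm{x-c(x)}.\]
By Lemma~\ref{lem:scale}A and a union bound, with probability at least $0.99$ all $c,c'\in C$ satisfy $\norm{c-c'}^2\le\ln(50t^2)\lnorm{c-c'}^2$. With probability at least $0.99$ every $E_j$ is at least $1/(100d)$, and then $\lnorm{v}^2\le100d\norm{v}^2$ for all $v$. For an exponential variable $X$ of mean $1$ we have $\Pr[1/X>y]\le1/y$, so $\E\min(1/X,100d)\le1+\ln(100d)$. Lemma~\ref{lem:scale}A and Markov's inequality now give $\sum_x\lnorm{x-c(x)}^2\le O(\log2d)\cost(C)$, with a further failure probability of $0.01$. To finish, sum the bound
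\[R(x)\le2\norm{x-c(x)}^2+32b^4\ln(50t^2)\lnorm{x-c(x)}^2\]
over $x\in J$.
\end{proof}

\subsection{Sampling in Rounds}

\noindent\textbf{Algorithm Description:}
Let $\ell=\lceil\log_2(4kd)\rceil$ and $\Lambda=\kappa\ell^6$, where $\kappa$ is a large integer constant. Start with the set $C$ of at most $k+1$ representatives from Lemma~\ref{lem:seed}. In each of $\Theta(\ell)$ rounds, build the boxes for $C$, draw $72k\Lambda$ independent rows with probability $R(x)/Z$, and add them to $C$. At the end, build the boxes once more and return them. If $Z=0$ at any point, return the current partition.

\begin{theorem}\label{thm:rounds}
This algorithm takes time $O(ndk\ell^8+dk\ell^{11})$ and returns $O(k\ell^7)$ cells. With probability at least $0.8$, it has $Z\le O(\ell^6)\opt$.
\end{theorem}
\begin{proof}
At all times $|C|=O(\kappa k\ell^7)$, which gives the time and size bounds. Also $\log|C|=O(\ell+\log\kappa)$, so for large $\kappa$ the factor in Lemma~\ref{lem:boxes} is at most $\Lambda$.

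Consider one round. Let $Y=\cost(C)$ and suppose $0<Z\le\Lambda Y$. Fix a cluster $P_i$. Let $Y_i$ be its contribution to $Y$, let $\rho^2=\opt_i/|P_i|$, and let $u=\dist(o_i,C)$. Then $Y_i\le2\opt_i+2|P_i|u^2$. If $u^2\le8\rho^2$, this is at most $18\opt_i$.

Otherwise $Y_i\le\frac94|P_i|u^2$. At least half of the rows of $P_i$ have $e(x)^2\le2\rho^2$. Each of these has $R(x)\ge\dist(x,C)^2\ge u^2/4$, so together they contribute at least $Y_i/18$ to $Z$. If one of them is drawn, the cost of $P_i$ falls to at most $6\opt_i$. None is drawn with probability at most $\exp(-4kY_i/Y)\le Y/(4kY_i)$.

In both cases the expected new cost of $P_i$ is at most $18\opt_i+Y/(4k)$. The cost never increases, and $Z>\Lambda Y$ has probability at most $0.03$. So the expected cost after the round is at most $18\opt+Y/2$.

If Lemma~\ref{lem:seed} succeeds, the initial cost is $2^{O(\ell)}\opt$. After $\Theta(\ell)$ rounds the expected cost is then at most $37\opt$, and the cost is at most $3700\opt$ with probability at least $0.99$. Apply Lemma~\ref{lem:boxes} to the final set.
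\end{proof}

\section{Weighting the Samples}\label{sec:weight}

Suppose we have a partition, the results of its cell queries, and a number $\alpha\ge1$ with $Z\le\alpha\opt$. Discard the cells with $N_G=0$, and let $t$ be the number that remain. If $Z=0$, the representatives with weights $N_G$ reproduce $J$ exactly, and we return them. So assume $Z>0$.

\medskip\noindent\textbf{Algorithm for Computing the Weights:}
Let $G(x)$ be the cell containing $x$. Put $\theta=\eps/(100\alpha)$ and, for a large constant $\kappa'$,
\[s=\Big\lceil\kappa'\Big(\frac{t}{\theta^2}\log\frac{2t}\delta+\frac k{\theta^6}\log^2\frac k\theta+\frac1{\theta^4}\log\frac1\delta\Big)\Big\rceil.\]
\begin{itemize}
\item Draw $x_1,\dots,x_s$ independently from the distribution
\[q(x)=\frac{R(x)}{2Z}+\frac1{2tN_{G(x)}}.\]
That is, with probability $1/2$ draw a row proportionally to $R$, and otherwise draw a uniform row from a uniform cell.
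\item Give $x_i$ the weight $1/(s\,q(x_i))$.
\end{itemize}
This takes time $O(t+sd)$.

\begin{theorem}\label{thm:weight}
The weighted sample is an $\eps$-coreset with probability at least $1-\delta$.
\end{theorem}

\section{Analysis of the Weighting Algorithm}\label{sec:analysis}

The proof of Theorem~\ref{thm:weight} has three parts. Section~\ref{sec:split} splits the cost of a row into the cost of its representative, a truncated term and a small remainder. Section~\ref{sec:uniform} bounds the error of the truncated term for all sets of centers at once. Section~\ref{sec:finish} adds up the errors and proves Theorem~\ref{thm:main}. For a function $f$ on $J$ we write
\[S(f)=\sum_{x\in J}f(x),\qquad\hS(f)=\frac1s\sum_{i=1}^s\frac{f(x_i)}{q(x_i)},\]
so that $\E\,\hS(f)=S(f)$. Throughout, $C$ ranges over the nonempty sets of at most $k$ centers.

\subsection{Splitting the Cost}\label{sec:split}

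Let $W=2/\theta$. Consider the functions $\rho=\sqrt{R(x)}$, $u=\dist(a(x),C)$ and $v=\dist(x,C)$ of $x$. They satisfy $|u-v|\le\rho$. Define
\[g_C=\min(v,W\rho)^2-\min(u,W\rho)^2,\qquad b_C=3\rho^2+3\min(u,W\rho)^2.\]
If $u\le\rho/\theta$, then $g_C=v^2-u^2$. Otherwise $g_C$ lies between $0$ and $v^2-u^2$, and $|v^2-u^2|\le2u\rho+\rho^2\le3\theta u^2$. In both cases
\begin{equation}\label{eq:split}
|v^2-u^2-g_C|\le3\theta u^2.
\end{equation}
Also $|g_C|\le2W\rho^2$ and $q\ge\rho^2/(2Z)$. Hence
\begin{equation}\label{eq:bounds}
|g_C|/q\le4WZ,\qquad0\le\theta b_C/q\le13WZ,\qquad\hS(\rho^2)\le2Z.
\end{equation}

\begin{lemma}\label{lem:mass}
With probability at least $1-\delta/2$, every $C$ satisfies $|\hS(u^2)-S(u^2)|\le\theta S(u^2)$.
\end{lemma}
\begin{proof}
The sampled weight in a cell $G$ has mean $N_G$ and is a sum of independent terms in $[0,2tN_G/s]$. By the Chernoff bound, it is $(1\pm\theta)N_G$ except with probability $2\exp(-\theta^2s/(6t))\le\delta/(2t)$. Take a union bound over the cells, and note that $u$ is constant on each cell.
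\end{proof}

\subsection{Bounding the Truncated Term}\label{sec:uniform}

We use the terminal embedding theorem of Narayanan and Nelson \cite{NN}. For any $p_1,\dots,p_M\in\R^d$ there is a map $\pi:\R^d\to\R^{d'}$, with $d'=O(\theta^{-2}\log2M)$, such that
\[\norm{p_i-c}^2\le\norm{\pi(p_i)-\pi(c)}^2\le(1+\theta)\norm{p_i-c}^2\qquad\text{for all $i$ and all $c\in\R^d$.}\]
The map is used only in the analysis.

\begin{lemma}\label{lem:cover}
Fix points $p_1,\dots,p_M$ and numbers $\rho_1,\dots,\rho_M>0$. Let $f_i(C)=\min(\dist(p_i,C)/\rho_i,W)^2$. There is a set $\mathcal F\subset\R^M$ with $\ln|\mathcal F|=O(k\theta^{-2}\log^2(M/\theta))$ such that, for every $C$, some $\tilde f\in\mathcal F$ satisfies
\[f_i(C)-\theta/2\le\tilde f_i\le(1+\theta)f_i(C)\qquad\text{for all }i.\]
\end{lemma}
\begin{proof}
For a single center $c$, let $\tilde f_i$ be $\min(\norm{\pi(p_i)-\pi(c)}/\rho_i,W)^2$ rounded down to a multiple of $\theta/2$. This satisfies the inequalities. The vector $\tilde f$ is determined by which of at most $M'=2MW^2/\theta$ fixed open balls in $\R^{d'}$ contain $\pi(c)$.

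Whether a given point lies in the ball with center $p$ and radius $r$ is decided by the sign of an affine function of $(p,\norm{p}^2-r^2)\in\R^{d'+1}$. Halfspaces there have VC dimension $d'+2$. By Sauer's lemma there are at most $(M'+1)^{d'+2}$ vectors $\tilde f$. For $k$ centers, take the coordinatewise minima of $k$ such vectors. This preserves both inequalities.
\end{proof}

\begin{lemma}\label{lem:uniform}
With probability at least $1-\delta/2$, every $C$ satisfies
\[|\hS(g_C)-S(g_C)|\le2\theta Z+\theta\hS(b_C)+\theta S(b_C).\]
\end{lemma}
\begin{proof}
Let $\Gamma=\sup_C\big(|\hS(g_C)-S(g_C)|-\theta\hS(b_C)-\theta S(b_C)\big)$. By Jensen's inequality, replacing $S$ with an independent copy $\hS'$ of $\hS$ does not decrease $\E\Gamma$. Exchanging the $i$th points of the two samples preserves their joint distribution and the sum $\hS(b_C)+\hS'(b_C)$. So, for independent uniform signs $\sigma_i$, the triangle inequality gives
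\begin{equation}\label{eq:sym}
\E\Gamma\le2\,\E\sup_C\Big(\Big|\frac1s\sum_i\sigma_i\frac{g_C(x_i)}{q(x_i)}\Big|-\theta\hS(b_C)\Big).
\end{equation}

Fix the sample. A point with $\rho(x_i)=0$ has $g_C(x_i)=b_C(x_i)=0$, and we put $\tilde g_i=0$ for it. For the others, apply Lemma~\ref{lem:cover} to the at most $2s$ points $x_i$ and $a(x_i)$, each with the number $\rho(x_i)$. Given $\tilde f\in\mathcal F$, subtract its entry for $a(x_i)$ from its entry for $x_i$, multiply by $\rho(x_i)^2$, and clip the result to $\pm2W\rho(x_i)^2$. Call this $\tilde g_i$. If $\tilde f$ approximates $C$, then at $x_i$
\[|g_C-\tilde g_i|\le\theta\big(\min(v,W\rho)^2+\min(u,W\rho)^2+\rho^2\big)\le\theta b_C,\]
where the last step uses $\min(v,W\rho)\le\min(u,W\rho)+\rho$.

So the supremum in \eqref{eq:sym} is at most the largest of the $|\mathcal F|$ values $|\frac1s\sum_i\sigma_i\tilde g_i/q(x_i)|$. Each $|\tilde g_i|/q(x_i)$ is at most $4WZ$. Massart's finite class lemma gives
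\[\E\Gamma\le8WZ\sqrt{\frac{O(k\theta^{-2}\log^2(s/\theta))}{s}}\le\theta Z,\]
by the choice of $s$. By \eqref{eq:bounds}, changing one sample changes $\Gamma$ by at most $21WZ/s$. McDiarmid's inequality gives $\Pr[\Gamma>2\theta Z]\le\exp(-2\theta^2s/(21W)^2)\le\delta/2$.
\end{proof}

\subsection{Comparing the Weighted Cost to the True Cost}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Assume the events of Lemmas~\ref{lem:mass} and~\ref{lem:uniform}. Fix $C$ and let $U=S(u^2)$. Then $\hS(u^2)\le2U$, and \eqref{eq:bounds} gives $S(b_C)+\hS(b_C)\le9(Z+U)$. By \eqref{eq:split},
\begin{align*}
|\hS(v^2)-S(v^2)|&\le|\hS(u^2)-U|+3\theta\big(\hS(u^2)+U\big)+|\hS(g_C)-S(g_C)|\\
&\le\theta U+9\theta U+2\theta Z+9\theta(Z+U)\\
&\le38\theta\,\cost(C)+49\theta Z&&[U\le2\cost(C)+2Z]\\
&\le87\alpha\theta\,\cost(C)\le\eps\,\cost(C)&&[Z\le\alpha\opt\le\alpha\,\cost(C)].
\end{align*}
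Here $S(v^2)=\cost(C)$, and $\hS(v^2)$ is the cost of $C$ on the weighted sample.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part A use the algorithm of Theorem~\ref{thm:rounds}, and for part B use that of Theorem~\ref{thm:kpp}. Run it $O(\log(1/\delta))$ times, abandoning any run that exceeds its time bound, and keep the partition with the smallest $Z$. With probability at least $1-\delta/2$ we have $Z\le\alpha\opt$. In part A, $\alpha=O(\ell^6)$ and $t=O(k\ell^7)$. In part B, $\alpha=O(k^8)$ and $t<2k$. Now apply Theorem~\ref{thm:weight} with failure probability $\delta/2$.
\end{proof}

\appendix
\section{Omitted Proofs}\label{app}

\subsection*{Indexing and Cell Queries}

\noindent\textbf{Indexing:}
Find a join tree in time $O(A)$ \cite{TY} and root it. Each column is \emph{owned} by the highest table that contains it. If a table owns no column, all its columns occur in its nearest ancestor that owns one. Delete the rows of that ancestor that have no match in the table, and contract the table into the ancestor. This preserves $J$ and the join tree property, and leaves at most $d$ tables.

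For each remaining edge, give the rows of both tables integer \emph{keys} in $\{1,\dots,2n\}$ that are equal exactly when the rows agree on the shared columns. Each table with $w$ columns causes one sort of at most $2n$ tuples of length at most $w$. The total time is $O(nA\log2n)$, or $O(nA)$ in expectation if hashing replaces sorting.

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Let $G=B\setminus H$ with $B=\prod_jB_j$ and $H=\prod_jH_j$. If $H$ is empty, take every $H_j$ empty. We compute with polynomials in $\mathsf y,\mathsf z$ that have nonnegative coefficients, subject to $\mathsf y^2=\mathsf y$ and $\mathsf z^2=0$. Each has four coefficients. Give the value $v$ in column $j$ the weight
\[f_j(v)=\one[v\in B_j]\;\mathsf y^{\one[v\notin H_j]}\,\big(1+(v-a_j)^2\mathsf z\big).\]
Then $\prod_jf_j(x_j)=\one[x\in B]\,\mathsf y^{\one[x\notin H]}(1+\norm{x-a}^2\mathsf z)$. So $N_G$ and $Z_G$ are the coefficients of $\mathsf y$ and $\mathsf{yz}$ in $\sum_{x\in J}\prod_jf_j(x_j)$.

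Evaluate this sum from the leaves up. The value of a row is the product of the weights of its owned entries and, for each child table, the sum of the values of the child rows with the matching key. Each such sum is computed once per key. By the join tree property, the rows of $J$ correspond exactly to the choices of one row per table with matching keys on all edges. So the values of the root rows add up to the required sum. Written out by coefficients, this is a circuit of size $O(nd)$ that adds and multiplies nonnegative numbers.

When the circuit is fully expanded, the coefficient of $\mathsf y$ has one term of value $1$ for each $x\in J\cap G$. The coefficient of $\mathsf{yz}$ has one term of value $(x_j-a_j)^2$ for each $x\in J\cap G$ and each $j$. All other terms are zero. To sample, walk down from the desired coefficient. At a product, follow all inputs. At a sum, follow one input with probability proportional to its value. By induction this selects a term with probability proportional to its value, and the table rows visited form $x$. The walk visits $O(1)$ gates per column and per table. Each choice takes constant time using alias tables, which are built in linear time \cite{Vose}.
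\end{proof}

\subsection*{Coresets from Approximate Counting}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Section~\ref{sec:warm} proved (iv)$\Rightarrow$(i). For (ii)$\Rightarrow$(iii), run a constant factor algorithm for weighted $k$-means on a $(1/2)$-coreset. The implication (iii)$\Rightarrow$(iv) is immediate. It remains to prove (i)$\Rightarrow$(ii).

The correctness of Lemma~\ref{lem:seed} and Theorem~\ref{thm:weight} uses nothing about $J$ except that it is a finite subset of $\R^d$. Apply them in turn, with $\alpha=O(k^6d^4)$, accuracy $\eps/3$ and $\delta=0.1$. Given exact cell queries, this yields an $(\eps/3)$-coreset with probability at least $0.8$. It uses $O(k)$ cell queries and $\poly(kd/\eps)$ samples. Every representative is the origin or a row of $J$. Every radius is a coordinate difference of two such points times a rational number with $O(\log 2kd)$ bits. So all cells have descriptions of polynomial length.

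We simulate the cell queries with error $\beta$, in time polynomial in the input length, $k$ and $1/\beta$. Restricting $J$ to a box only deletes table rows, so (i) estimates the number of answers in any box. Taking medians makes all the estimates accurate except with negligible probability. A cell is a disjoint union of at most $2d$ boxes, according to the first coordinate that leaves the hole and the side on which it does so. This gives $N_G$ within $1\pm\beta$. It also gives
\[Z_G=\sum_j\sum_v(v-a_j)^2\,\big|\{x\in J\cap G:x_j=v\}\big|\]
within $1\pm\beta$, since all terms are nonnegative and $v$ takes at most $n$ values for each $j$.

To sample almost uniformly from a box, fix the output columns one at a time with probabilities proportional to estimated counts \cite{JVV}. Estimates with relative error $O(\beta/d)$ give total variation error at most $\beta$. To sample from a cell, first choose one of its boxes in proportion to its estimated count. To sample proportionally to $\norm{x-a}^2$, first choose $(j,v)$ in proportion to its estimated term above, and then sample almost uniformly from the rows that this term counts.

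The algorithm uses $N_G$ and $Z_G$ only in tests for zero, in sampling probabilities and in the final weights. Relative errors do not affect tests for zero. Couple the simulated run with the exact one. While the two agree, the next sample differs with probability $O(\beta)$. If all samples agree, the weights agree within $1\pm O(\beta)$. A sufficiently small $\beta=1/\poly(kd/\eps)$ therefore gives an $\eps$-coreset with probability at least $2/3$.
\end{proof}

\noindent\textbf{Precision in the Acyclic Case:}
The counts in Lemma~\ref{lem:query} may have $\log N$ bits, but they need not be stored exactly. The circuit has no subtractions, and each term of its expansion passes through $O(nd)$ operations. So floating point numbers with $O(\log(nd/\beta))$ significant bits give every gate a relative error of at most $\beta/d$, and every sample a total variation error of $O(\beta)$. The coupling above then applies to Theorem~\ref{thm:main} with $\beta=1/\poly(kd/(\eps\delta))$. Choosing the best partition by the rounded values of $Z$ changes $\alpha$ by a factor of at most $2$.

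\end{document}
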